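# A Short Proof of Thach's Duality Equation Theorem in Vector-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thach characterized, by one duality equation, the weakly efficient solutions of a block-linear vector-maximization problem and of its Leontief dual. In this article we give a short self-contained proof of his theorem, including its sufficient conditions for efficiency. The objective coefficients are positive, and the feasible set is a compact convex subset of the nonnegative orthant with nonempty interior. The proof needs neither Farkas' lemma nor biconjugacy, and its dual half needs no separation argument. The free disposal assumption is not used.

2000 Mathematics Subject Classification: 90C29, 49N15.

Key words: vector-optimization, Pareto efficiency, duality equation, Leontief function.

## 1. Introduction

In [6] Thach paired a problem of maximizing $m$ linear production functions with a problem of maximizing $m$ Leontief functions. His main theorem [6, Corollary 4.5, collecting Theorems 4.2–4.4] concerns positive coefficients and a compact convex feasible set in $R^n_+$ with nonempty interior and free disposal. It says that a feasible solution of either problem is weakly efficient exactly when it satisfies a duality equation with some feasible solution of the other. If all objective values of this partner are positive, the solution is efficient. The main work is to find the partner. For this, [6] applies the separation theorem in $R^n$ and then Farkas' lemma, once for each problem, and also uses the fact that the feasible set equals its second conjugate. Thach and Thang later studied related duality schemes for homogeneous objectives [7, 8]. The full texts of those papers were not available to us, and our comparison is with [6], the only proof of the theorem that we know.

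In this article we work with the $m$ scalarization weights in place of the $n$ dual variables. Any nonnegative weight vector that keeps the weighted production at most 1 is the objective value of an explicit dual feasible solution. Hence a primal weakly efficient solution gets its partner by normalizing a weight vector. A dual weakly efficient solution gets its partner by maximizing the weighted production: if the maximum were below 1, all the weights could be raised together.

The ingredients are classical, and our contribution is the shorter route from them to the theorem. The passage to weights is a form of the rule for the polar of a linear image [4, Sec. 16], applied to the anti-blocking sets of Fulkerson [1]. The existence of weights is the usual scalarization lemma (cf. [5]). We prove it in full by the nearest-point method (cf. [2], [9, Sec. 16]). A recent proof of this kind, for compact sets, is in [3, Lemma 2.2]; projecting onto a cone avoids the limit of weight vectors taken there.

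There are four further sections. Sec. 2 proves the scalarization lemma, Sec. 3 sets up the two problems, Sec. 4 proves the theorem, and Sec. 5 compares the proof with the original one.

## 2. Preliminaries

Vector inequalities are componentwise, so $y>0$ means that all components of $y$ are positive. We write $e=(1,\ldots,1)\in R^m$, and $\|\cdot\|$ is the Euclidean norm.

Suppose that a vector function $H$ is to be maximized over a set $A$. A point $a\in A$ is *weakly Pareto efficient* if no $a'\in A$ satisfies $H(a')>H(a)$. It is *Pareto efficient* if no $a'\in A$ satisfies $H(a')\ge H(a)$ and $H(a')\ne H(a)$.

**Lemma 2.1.** *Let $Y\subset R^m$ be convex and let $y\in Y$. If no $y'\in Y$ satisfies $y'>y$, then there is a nonzero $\lambda\ge0$ such that $\lambda^Ty'\le\lambda^Ty$ for all $y'\in Y$.*

*Proof.* Let $K$ be the closure of
$$\{t(y-y')+r:\ t\ge0,\ y'\in Y,\ r\in R^m_+\}.$$
Since $Y$ is convex, $K$ is a closed convex cone. Every vector in the displayed set has a nonnegative component, so $-e\notin K$. Thus a shortest vector $\lambda$ of the closed set $e+K$ is nonzero. For $k\in K$ and $s>0$ we have $\lambda+sk\in e+K$, hence
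$$0\le\|\lambda+sk\|^2-\|\lambda\|^2=s\,(2\lambda^Tk+s\|k\|^2).$$
As $s$ can be arbitrarily small, $\lambda^Tk\ge0$. Taking $k\in R^m_+$ gives $\lambda\ge0$, and taking $k=y-y'$ gives the required inequality. ∎

## 3. The primal and dual problems

Let $n=n_1+\cdots+n_m$ with all $n_i\ge1$, and split each $x\in R^n$ into blocks $x=(x^1,\ldots,x^m)$ with $x^i\in R^{n_i}$. From now on we assume that

- $c^i\in R^{n_i}$ and $c^i>0$ for $i=1,\ldots,m$;
- $X\subset R^n_+$ is compact and convex, and has nonempty interior.

These are the assumptions of [6] without free disposal. The primal problem is
$$f_i(x^i)=(c^i)^Tx^i\ \to\ \max\quad i=1,\ldots,m,\qquad\text{s.t. } x\in X,$$
and the dual problem is
$$f_i^*(u^i)=\min_{1\le j\le n_i}\frac{u^i_j}{c^i_j}\ \to\ \max\quad i=1,\ldots,m,\qquad\text{s.t. } u\in U,$$
where $U=\{u\in R^n_+:\ u^Tz\le1\ \ \forall z\in X\}$.

Write the two vector objectives as
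$$Cx=(f_1(x^1),\ldots,f_m(x^m)),\qquad G(u)=(f_1^*(u^1),\ldots,f_m^*(u^m)).$$
Here $C$ is an $m\times n$ matrix, and $C^T\lambda=(\lambda_1c^1,\ldots,\lambda_mc^m)$. The definitions of $U$ and $G$ give at once
$$\lambda\ge0,\quad\lambda^TCz\le1\ \ \forall z\in X\qquad\Longrightarrow\qquad C^T\lambda\in U,\quad G(C^T\lambda)=\lambda. \tag{1}$$

## 4. The duality equation and Pareto efficiency

We begin with weak duality.

**Theorem 4.1.** *If $x\in X$ and $u\in U$, then $G(u)^TCx\le1$.*

*Proof.* By definition $f_i^*(u^i)c^i\le u^i$ for every $i$. Since $x\ge0$, it follows that $G(u)^TCx\le u^Tx\le1$. ∎

The *duality equation* is the case of equality:
$$G(u)^TCx=\sum_{i=1}^m f_i(x^i)f_i^*(u^i)=1. \tag{2}$$
Its sufficiency follows from the usual weighted-sum argument, as in [6].

**Theorem 4.2.** *Suppose that $x\in X$ and $u\in U$ satisfy (2). Then both are weakly Pareto efficient. If $u>0$, then $x$ is Pareto efficient. If $x^i\ne0$ for all $i$, then $u$ is Pareto efficient.*

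*Proof.* By (2) the nonnegative vectors $G(u)$ and $Cx$ are nonzero. By (2) and Theorem 4.1,
$$G(u)^T(Cz-Cx)\le0\quad\forall z\in X,\qquad (G(v)-G(u))^TCx\le0\quad\forall v\in U.$$
So neither difference can be positive, which is weak efficiency. If $u>0$, then $G(u)>0$, and the first difference cannot be nonnegative and nonzero. If all $x^i\ne0$, then $Cx>0$, and the same holds for the second difference. ∎

It remains to find the partners.

**Theorem 4.3.**

(i) *Every weakly Pareto efficient $x\in X$ satisfies (2) with some $u\in U$.*

(ii) *Every weakly Pareto efficient $u\in U$ satisfies (2) with some $x\in X$.*

*Proof.* (i) Lemma 2.1, applied to $Y=C(X)$ and $y=Cx$, gives a nonzero $\lambda\ge0$ with $\lambda^TCz\le\lambda^TCx$ for all $z\in X$. An interior point $z$ of $X$ has $Cz>0$, so $\lambda^TCx>0$. Rescale $\lambda$ so that $\lambda^TCx=1$. By (1), $u=C^T\lambda$ lies in $U$ and satisfies (2).

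(ii) Choose $x$ maximizing $G(u)^TCx$ over the compact set $X$. By Theorem 4.1 the maximum is at most 1. Suppose that it is less than 1. Since $X$ is bounded, for small $\varepsilon>0$ the vector $\lambda=G(u)+\varepsilon e$ still satisfies $\lambda^TCz\le1$ for all $z\in X$. By (1), $C^T\lambda\in U$ and $G(C^T\lambda)=\lambda>G(u)$, contrary to the weak efficiency of $u$. Hence (2) holds. ∎

Theorems 4.2 and 4.3 together give the main theorem of [6].

**Corollary 4.4 (Thach).** *Let all $c^i>0$, and let $X\subset R^n_+$ be compact and convex with nonempty interior.*

(i) *A point $x\in X$ is weakly Pareto efficient for the primal problem exactly when (2) holds for some $u\in U$. If such a $u$ can be chosen positive, then $x$ is Pareto efficient.*

(ii) *A point $u\in U$ is weakly Pareto efficient for the dual problem exactly when (2) holds for some $x\in X$. If such an $x$ can be chosen with every block nonzero, then $u$ is Pareto efficient.*

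## 5. Conclusions

The table shows what each step requires in the two proofs.

| Step | Proof in [6] | Present proof |
|---|---|---|
| Weak duality | A quoted conjugacy formula and a two-case lemma | The inequality $f_i^*(u^i)c^i\le u^i$ |
| Partner of a primal solution | Separation in $R^n$, then Farkas' lemma | One shortest vector in $R^m$ |
| Partner of a dual solution | Separation in $R^n$, nonempty interior of $U$, biconjugacy of $X$, then Farkas' lemma | Adding $\varepsilon$ to every weight |

The only existence theorem assumed here is that a continuous function attains its extrema on a nonempty compact set.

Although the theorem looks symmetric, convexity of $X$ enters only in Theorem 4.3(i). In particular, the proof of Corollary 4.4(ii) is valid for every nonempty compact $X\subset R^n_+$.

This one use of convexity cannot be removed. Take $m=2$, $n_1=n_2=1$, $c^1=c^2=1$ and
$$X=([0,2]\times[0,1])\cup([0,1]\times[0,2]).$$
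The point $x=(1,1)$ is weakly Pareto efficient. Every $u\in U$ satisfies $2u^1+u^2\le1$ and $u^1+2u^2\le1$, so $G(u)^TCx=u^1+u^2\le2/3$, and (2) fails.
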